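# Early vs. Late Diminishing Returns: A VC Analysis of Convex Learning Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Anyone who pays for training data would like each new example to help, and to help no more than the previous one did. The first property can be guaranteed for every learnable class at almost no cost. The second, convexity of the learning curve, is usually assumed. From which sample size on can it be guaranteed? And what does the guarantee cost?

We answer these questions for binary classification. First, every class of VC dimension $d$ has an agnostic learner whose expected error, under every distribution, is nonincreasing in the sample size $n$ and convex for $n\ge d$. For a class of halfspaces, $d$ cannot be replaced by $d-1$. Second, requiring convexity from any fixed sample size $k\ge d$ slows the worst-case rate from $\sqrt{d/n}$ to $n^{-\Theta(1/d)}$. For halfspaces the exponent is $1/(d+O(1))$. Third, a learner that keeps the rate $\sqrt{d/n}$ can be convex from $O(d/\gamma^2)$ examples on, where $\gamma$ is the best correlation available in the class, and this order is optimal.

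## 1 Introduction

A team that buys labeled data must decide when to stop. The natural rule is to stop once the next example is worth less than its price. This rule is optimal when the learning curve is convex. Otherwise a plateau may hide a large gain just ahead. Convexity is accordingly assumed in model selection by extrapolation (Mohr and van Rijn, 2023) and in mechanisms for data sharing (Karimireddy et al., 2022). Yet Yan et al. (2025) find significant violations in about 11% of the empirical curves they examine.

A learning curve is called *well-behaved* if it is monotone and convex. Loog and Viering (2022) ask how bad behavior can be removed and what is lost by removing it. For monotonicity, Pestov (2022) and Bousquet et al. (2022) give the answer. We treat convexity, through three questions.

- **Q1.** Which classes can be learned with a curve that is convex from a sample size known in advance, and how small can that size be?
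- **Q2.** How much accuracy does such a guarantee cost?
- **Q3.** If the learner must keep the optimal rate, when can convexity begin?

There are two difficulties. Convexity is an exact inequality that must hold however faint the signal is, so a small failure probability cannot be ignored. Moreover, if the curve is convex from $k$ on, every later gain is bounded by the gain from example $k+1$. A bounded number of examples must therefore profit from every correlation with the class, including correlations far too small to estimate.

**Main Results.** First, every class of VC dimension $d$ can be learned with a curve that is convex from $d$ on (Theorem 3.1), and $d$ is best possible (Theorem 3.2). The main step is an algebraic identity. It turns $d$ unlabeled points into a random function that correlates with the labels whenever the class does (Proposition 3.3). This settles Q1.

Second, a learner that is convex from any fixed sample size has worst-case excess error $\Omega(n^{-1/d})$ on halfspaces in $\mathbb R^d$ (Theorem 4.1). We achieve $O(n^{-1/(d+7)})$ for this class and $O(n^{-1/(2d+6)})$ for every class of VC dimension $d$. This answers Q2 up to a constant factor in the exponent.

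Third, at the optimal rate, convexity can begin after $O(d/\gamma^2)$ examples (Theorem 5.1). Beginning a constant factor earlier can multiply the sample complexity by $e^{\Omega(d)}$ (Theorem 5.2). This settles Q3.

**Related Literature.** Devroye et al. (1996) and Viering et al. (2019) asked whether learners can be monotone. Pestov (2022) built a monotone universally consistent rule. Bousquet et al. (2022) made every classifier monotone at the cost of a constant fraction of the data and an additive error $O(\sqrt{\log n/n})$. These rules update at sparse sample sizes, so their curves are staircases. Sellke and Yin (2025) prove complete monotonicity, which implies convexity, for maximum likelihood in certain well-specified Gaussian and Gamma models. We know of no published convexity guarantee for general VC classes.

In decision theory, Radner and Stiglitz (1984) show that a small amount of information can have increasing returns. Moscarini and Smith (2002) study the eventual decline of its marginal value in a fixed Bayesian problem. We ask for a turning point that is uniform over all distributions.

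Several of our tools have antecedents. Expanding a forbidden sign pattern into monomials is the device used by Smolensky (1997) and Gurvits (1997) to prove Sauer's lemma. Lemma E.1 is the update-and-regularize scheme of Bousquet et al. (2022), started from a particular hypothesis. Proposition 4.2 uses the compression argument of Littlestone and Warmuth (1986). Compression could also replace Proposition 3.3, but the general scheme of Moran and Yehudayoff (2016) would use $2^{O(d)}$ points instead of $d$. Theorem 5.2 uses the orthogonality argument familiar from Blum et al. (1994).

**Roadmap.** Section 2 sets up the model. Sections 3, 4 and 5 address Q1, Q2 and Q3. Section 6 concludes, and the appendices contain all proofs.

## 2 Model of Learning Curves

### 2.1 Learners and Their Curves

Let $P$ be a distribution on $\mathcal X\times\{\pm1\}$. A *predictor* is a function $f:\mathcal X\to[-1,1]$, and its *correlation* is $\langle f\rangle=\mathbb E_P[Yf(X)]$. It represents the randomized classifier $\operatorname{sign}(f-V)$, with $V$ uniform on $[-1,1]$, whose error is $(1-\langle f\rangle)/2$. We set $\operatorname{sign}(0)=1$.

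A *learner* measurably maps $n\ge0$ i.i.d. examples and internal randomness to a predictor $f_n$. Its *advantage* and *learning curve* are
$$a_P(n)=\mathbb E\langle f_n\rangle,\qquad L_P(n)=\frac{1-a_P(n)}2 .$$
For a class $\mathcal H$ of $\{\pm1\}$-valued functions, the *edge* of $P$ and the *excess error* are
$$\gamma(P)=\sup_{h\in\mathcal H}\langle h\rangle,\qquad \mathcal E_P(n)=\frac{\gamma(P)-a_P(n)}2 .$$
The learner *learns* $\mathcal H$ if $\limsup_n\sup_P\mathcal E_P(n)\le0$.

We make the usual measurability assumption that every member of $\mathcal H$ is a pointwise limit of a sequence from a fixed countable subclass. Passing to that subclass preserves $\gamma(P)$, so we may take $\mathcal H$ countable. For VC dimension $d\ge1$, an empirical risk minimizer $\hat h$ on $m$ examples satisfies
$$\mathbb E\big[\gamma(P)-\langle\hat h\rangle\big]\le C_0\sqrt{d/m}\tag{1}$$
for an absolute constant $C_0$ (Devroye and Lugosi, 2001, Chapters 3–4). Below, $C$ denotes an absolute constant, and $c_d,C_d$ denote positive constants depending only on $d$. Their values may change between occurrences.

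### 2.2 The Onset of Diminishing Returns

**Definition 2.1 (Onset).** A curve $L_P$ is *convex from $k$* if $L_P(n)-L_P(n+1)$ is nonincreasing over $n\ge k$. A learner *has onset $k$* if this holds for every $P$. The onset $\kappa(\mathcal H)$ of a class is the least $k$ for which a learner with onset $k$ learns it, or $\infty$ if there is none.

Curves are bounded, so a curve that is convex from $k$ is also nonincreasing from $k$. It further satisfies
$$a_P(n)\le a_P(k)+(n-k)\big(a_P(k+1)-a_P(k)\big),\qquad n\ge k.\tag{2}$$

Our running example is the class of upward halfspaces in $\mathbb R^d$. Write $x=(v,z)\in\mathbb R^{d-1}\times\mathbb R$ and $\bar v=(1,v)$, and let
$$\mathcal H_d=\big\{h_w(v,z)=\operatorname{sign}(z-w^\top\bar v):\ w\in\mathbb R^d\big\}.$$
Its VC dimension is $d$ (Wenocur and Dudley, 1981). For $d=1$ it is the class of thresholds.

## 3 The Earliest Onset

How early can diminishing returns be promised? Section 3.1 gives the exact worst-case answer, and Section 3.2 explains the mechanism.

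### 3.1 Onset and VC Dimension

**Theorem 3.1 (Onset at the VC Dimension).** *Let $\mathcal H$ have VC dimension $d\ge1$. There is a learner with onset $d$ such that, for every $P$, the curve $L_P$ is nonincreasing on all of $n\ge0$ and*
$$\mathcal E_P(n)\le C\,n^{-1/(2d+6)}\qquad\text{for all }n\ge1 .$$

Classes of infinite VC dimension cannot be learned at all. Hence $\kappa(\mathcal H)$ is finite exactly when the VC dimension is finite. The onset in the theorem does not depend on the target accuracy or on the noise level.

**Theorem 3.2 (No Earlier Onset).** *Let $d\ge1$. For every learner with onset $d-1$ and every $n\ge d-1$,*
$$\sup_P L_P(n)\ge\tfrac12,$$
*where $P$ ranges over distributions labeled without noise by a member of $\mathcal H_d$. Consequently $\kappa(\mathcal H_d)=d$.*

A single example thus separates agnostic learnability from worst-case performance no better than a coin flip.

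### 3.2 Probes

**Definition (Probe).** A *probe of size $k$* is a random function $g:\mathcal X\to\{\pm1\}$ computed from $k$ unlabeled examples and internal randomness. Its *signal* is $Q(P)=\mathbb E\langle g\rangle^2$, and its *profile* is
$$q(\gamma)=\inf\{Q(P):\gamma(P)\ge\gamma\},\qquad 0<\gamma\le1.$$
The probe is *informative* if $q(\gamma)>0$ for all such $\gamma$.

**Proposition 3.3 (A Probe from $d$ Points).** *Every class of VC dimension $d$ has a probe of size $d$ with $q(\gamma)\ge(\gamma/2)^{2d+2}$.*

The probe need not approximate any member of the class. It uses only a sign pattern that the class fails to realize on the $d$ sampled points together with the query point.

**Proposition 3.4 (From Probes to Learners).** *Let $\mathcal H$ have VC dimension $d\ge1$ and an informative probe of size $k$. There is a learner with onset $k$ whose curves are nonincreasing and at most $1/2$. For all $P$ and $\varepsilon\in(0,1/2]$, it has $\mathcal E_P(n)\le\varepsilon$ whenever*
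$$n\ge \frac{C\,\big(k+d+\log(e/\varepsilon)\big)\log(e/\varepsilon)}{\varepsilon^3\,q(2\varepsilon)} .$$

One labeled example turns the probe into the predictor $Yg(X)\,g(\cdot)$, whose advantage is $Q=Q(P)$. The learner releases this advantage gradually. Each time a more accurate predictor becomes available, the learner slows the release and starts to blend in the new predictor. To preserve convexity, the blending speed must be proportional to the unknown $Q$. A U-statistic with mean exactly $(1-Q)^i$ provides this speed (Lemma E.2).

Probes are also necessary.

**Proposition 3.5 (From Learners to Probes).** *If a learner with onset $k$ learns $\mathcal H$, then $\mathcal H$ has an informative probe of size $k+1$. Hence, for every VC class, $\kappa(\mathcal H)\in\{p-1,p\}$, where $p$ is the least size of an informative probe.*

> **Finding 1:** Every VC class can be learned with diminishing returns once the sample size reaches the VC dimension. For upward halfspaces, no earlier guarantee is compatible with learning.

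## 4 The Cost of a Fixed Onset

The rate in Theorem 3.1 is much slower than (1). Could a later onset restore the usual rate? No fixed delay does.

**Theorem 4.1 (Lower Bound on the Rate).** *For every $k\ge0$, every learner with onset $k$ and every $n\ge1$, the excess error relative to $\mathcal H_d$ satisfies*
$$\sup_P\mathcal E_P(n)\ge\frac{c_d}{k+1}\,n^{-1/d}.$$
*This holds even if $X$ is known to be uniform on $[-1,1]^d$.*

The proof hides an edge of order $\alpha$ in a random slab of width $2\alpha$. A bounded sample extracts an advantage of only $O(\alpha^{d+1})$ from it. By (2), the learner then needs order $\alpha^{-d}$ examples to collect the edge. The same exponent appears in Barron's (1993) lower bound for approximation by a fixed linear basis, although our learners are arbitrary.

**Proposition 4.2 (Upper Bound for Halfspaces).** *The class $\mathcal H_d$ has a learner with onset $d+1$ and $\sup_P\mathcal E_P(n)\le C_d\,n^{-1/(d+7)}$.*

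> **Finding 2:** With any fixed onset $k\ge d$, the best rate in the worst case over classes of VC dimension $d$ is $n^{-\Theta(1/d)}$. Monotonicity costs at most a logarithmic factor, whereas convexity changes the exponent.

## 5 The Onset at the Optimal Rate

We now keep the rate (1) and let the start of convexity depend on the distribution. How long is the wait?

**Theorem 5.1 (Convexity at the Optimal Rate).** *Let $\mathcal H$ have VC dimension $d\ge1$. There is a learner with $\mathcal E_P(n)\le C\sqrt{d/n}$ for all $P$ and $n\ge1$, whose curve is convex from $\lceil Cd/\gamma(P)^2\rceil$ whenever $\gamma(P)>0$.*

The learner does not know $\gamma(P)$. On noiseless distributions its curve is convex from $O(d)$.

For the converse, take the $2^d$ parities $\chi_S$ on $\{\pm1\}^d$, a class of VC dimension $d$. Let $P_S$ have uniform $X$ and $\mathbb E[Y\mid X]=\gamma\chi_S(X)$, so that its edge is $\gamma$.

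**Theorem 5.2 (An Earlier Start Is Exponentially Costly).** *Let $d\ge9$ and $\gamma\in(0,1]$. Suppose a learner's curve is convex from $\lceil d/(8\gamma^2)\rceil$ on every $P_S$. If $\mathcal E_{P_S}(n)\le\gamma/4$ for all $S$, then*
$$n\ge \frac{e^{d/5}}{90}\cdot\frac d{\gamma^2}.$$

A learner with rate $C\sqrt{d/n}$ reaches this accuracy with $O(d/\gamma^2)$ examples. The order $d/\gamma^2$ in Theorem 5.1 is therefore optimal for all sufficiently large $d$, uniformly in $\gamma$.

> **Finding 3:** For rate-optimal learners, diminishing returns can be guaranteed from $\Theta(d/\gamma^2)$ examples on, and in general no earlier.

## 6 Discussion and Conclusion

Diminishing returns can be guaranteed for every VC class, in either of two ways. A learner can be convex from exactly $d$ examples on, with a rate whose exponent deteriorates with $d$. Alternatively, it can keep the optimal rate and become convex at a time that depends on the strength of the signal.

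The exact rate exponent for a fixed onset remains open. In the worst case it lies between $1/(2d+6)$ and $1/d$, and the factor two comes from the Cauchy–Schwarz step in Proposition 3.3. Our learners are also randomized and improper, and we make no claim about their running time.

## Appendix A: Proofs of Theorems in Section 3

### A.1 Proof of Theorem 3.1

Apply Proposition 3.4 to the probe of Proposition 3.3, for which $k=d$ and $q(2\varepsilon)\ge\varepsilon^{2d+2}$. For $\varepsilon\le1/2$, the excess error is at most $\varepsilon$ once $n\ge Cd\,\varepsilon^{-(2d+6)}$. It is always at most $1/2$. Hence it is at most $(Cd/n)^{1/(2d+6)}$, and $(Cd)^{1/(2d+6)}$ is bounded by an absolute constant. ∎

### A.2 Proof of Theorem 3.2

**Step 1: A prior over problems.** For $w\in\mathbb R^d$, $\lambda>0$ and $s\in\{\pm1\}$, define $P_{w,\lambda,s}$ by
$$v\sim\mathcal N(0,I_{d-1}),\quad \xi\sim\mathcal N(0,1),\quad z=w^\top\bar v+\lambda\xi,\quad Y=s\operatorname{sign}(\xi),$$
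with $v$ and $\xi$ independent. For $s=1$ the label is $h_w(v,z)$.

Draw $w\sim\mathcal N(0,R^2I_d)$ and, independently, $\log\lambda$ uniformly from $[0,T]$. Let $A_s(n)$ be the average advantage under this prior. We write $o(1)$ for a quantity that vanishes when first $R\to\infty$ and then $T\to\infty$.

Consider $N\in\{d,d+1\}$ examples, including the test example, and condition on $v_1,\dots,v_N$. The matrix $B$ with rows $\bar v_i^\top$ has rank $d$ almost surely. In vector notation, $z=Bw+\lambda\xi$.

**Step 2: With $d$ points, the labels are hidden.** If $N=d$, then $z=B(w+\lambda B^{-1}\xi)$. For fixed $\lambda$ and $\xi$, the total variation distance between the laws of $w+\lambda B^{-1}\xi$ and $w$ tends to zero as $R\to\infty$. By dominated convergence, replacing $z$ with $Bw$ changes the joint law of points and labels by $o(1)$ in total variation. After the replacement, the labels are uniform and independent of the points. Thus
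$$A_1(d-1)=o(1),\qquad A_{-1}(d-1)=o(1).\tag{3}$$

**Step 3: With $d+1$ points, a random sign hides the labels.** Let $N=d+1$, and let $s$ be uniform. Take a unit vector $e$ orthogonal to the range of $B$, and write $\xi=B\omega+\tau e$ with $\tau=e^\top\xi$. As in Step 2, we may replace $z$ with $Bw+\lambda\tau e$ at cost $o(1)$.

For fixed $\tau\ne0$, the laws of $\lambda|\tau|$ and $\lambda$ are within $\big|\log|\tau|\big|/T$ in total variation. We may therefore replace $z$ again, with
$$Bw+\lambda\operatorname{sign}(\tau)\,e,$$
at cost $o(1)$.

The map $(s,\xi)\mapsto(-s,-\xi)$ preserves the law of $(s,\xi)$, fixes all labels and reverses $\operatorname{sign}(\tau)$. So the labels, which are uniform, are independent of $\operatorname{sign}(\tau)$. They are then independent of the modified points, and
$$A_1(d)+A_{-1}(d)=o(1).\tag{4}$$

**Step 4: Applying convexity.** Onset $d-1$ implies $A_{-1}(d)\ge A_{-1}(d-1)$. With (3) and (4), this gives $A_1(d)-A_1(d-1)\le o(1)$. Averaging (2) yields $A_1(n)\le o(1)$ for each fixed $n\ge d-1$. Hence $\inf_{w,\lambda}a_{P_{w,\lambda,1}}(n)\le0$, which is the first claim. It gives $\kappa(\mathcal H_d)\ge d$, and Theorem 3.1 gives equality. ∎

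## Appendix B: Proof of Theorem 4.1

**Step 1: Hiding an edge in a slab.** Choose a smooth function $\Psi$ supported in $[-1,1]$ such that $\Psi^{(d)}(0)<0$ and $\psi=\Psi^{(d+1)}$ satisfies $|\psi|\le1$. Then
$$\beta:=\int\operatorname{sign}(t)\psi(t)\,dt=-2\Psi^{(d)}(0)>0 .$$
For small $\alpha>0$, let $P_w$ have $X=(v,z)$ uniform on $[-1,1]^d$ and
$$\mathbb E[Y\mid X]=\eta_w(X)=\psi\big((z-w^\top\bar v)/\alpha\big).$$

Draw $w\sim\mathcal N(0,I_d)$. Given $v$, the variable $\zeta=w^\top\bar v$ is a centered Gaussian with variance in $[1,d]$. The average of $h_w\eta_w$ over $z$ equals $\alpha\beta/2$ if $|\zeta|\le1-\alpha$, and it vanishes if $|\zeta|\ge1+\alpha$. In the remaining case, which has probability $O(\alpha)$, its absolute value is at most $\alpha$. So for $\alpha$ below a constant depending on $d$,
$$\mathbb E_w\gamma(P_w)\ge c_d\,\alpha.\tag{5}$$

**Step 2: Expanding the advantage.** Let $\bar a(i)=\mathbb E_w a_{P_w}(i)$. Given the points, the training labels have density $\prod_l(1+y_l\eta_w(X_l))$ with respect to uniform labels. The test label contributes a factor $\eta_w(X_0)$. Expanding the product and using that predictors are bounded by one, we get
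$$|\bar a(i)|\le\sum_{j=1}^{i+1}\binom i{j-1}I_j,\qquad I_j=\mathbb E_{X_1,\dots,X_j}\Big|\mathbb E_w\prod_{l=1}^j\eta_w(X_l)\Big|.\tag{6}$$
Since $\mathbb E_X|\eta_w(X)|\le\alpha$, we have $I_j\le\alpha^j$ for every $j$.

**Step 3: Cancellation in low orders.** We show that $I_j\le C_d\alpha^{d+1}$ for $j\le d$. Let $\rho$ be the distance from $\bar v_j$ to $W=\operatorname{span}(\bar v_1,\dots,\bar v_{j-1})$.

Multiply $\bar v_j$ by an independent uniform variable on $[1/2,1]$. This does not increase its distance to $W$. The resulting vector lies in $[-1,1]^d$ and has density at most $2$. Bounding the volume of a neighborhood of $W$ therefore gives
$$\Pr(\rho\le y)\le C_d\,y^{d-j+1}\qquad\text{for all }y>0.\tag{7}$$

Now fix $v_1,\dots,v_j$. Let $e\perp W$ be a unit vector with $e^\top\bar v_j=\rho$. Write $w=w'+te$, where $w'\perp e$ and $t$ is an independent standard Gaussian with density $\varphi$. Only the $j$-th factor in $I_j$ depends on $t$. With $y=z_j-w'^\top\bar v_j$, integrating by parts $d+1$ times gives
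$$\int\psi\Big(\frac{y-\rho t}\alpha\Big)\varphi(t)\,dt=\Big(\frac\alpha\rho\Big)^{d+1}\int\Psi\Big(\frac{y-\rho t}\alpha\Big)\varphi^{(d+1)}(t)\,dt .$$
Using both sides, the $L^1(dy)$ norm of this function is at most $C_d\,\alpha\min\{1,(\alpha/\rho)^{d+1}\}$. Each other factor has absolute mean at most $\alpha$ over its own $z_l$. Summing (7) over dyadic ranges of $\rho$, we obtain
$$I_j\le C_d\,\alpha^j\,\mathbb E\min\{1,(\alpha/\rho)^{d+1}\}\le C_d\,\alpha^j\alpha^{d-j+1}=C_d\,\alpha^{d+1}.$$

**Step 4: Applying convexity.** Suppose $(k+1)\alpha\le1$. For $i\le k+1$, inequality (6) gives
$$|\bar a(i)|\le C_d(k+1)^{d-1}\alpha^{d+1}+\alpha\sum_{l\ge d}\frac{((k+1)\alpha)^l}{l!}\le C_d(k+1)^d\alpha^{d+1}.$$
By (2), it follows that $\bar a(n)\le C_d\,n(k+1)^d\alpha^{d+1}$ for every $n\ge1$.

Take $\alpha$ to be a sufficiently small multiple of $n^{-1/d}/(k+1)$, with the multiple depending only on $d$. Then $\bar a(n)$ is at most half the right side of (5). The average excess error is at least $c_d\alpha/4$, so some $P_w$ satisfies the claimed bound. ∎

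## Appendix C: Proofs of Theorems in Section 5

### C.1 Proof of Theorem 5.1

Write $\gamma=\gamma(P)$, and let $\Lambda\ge2$ be an absolute constant chosen below.

**Step 1: A predictor with a prescribed deficit.** For real $s\ge2$, let $m=\lfloor s/2\rfloor\ge s/4$ and $\tau=\Lambda\sqrt{d/s}$. Compute an empirical risk minimizer $\hat h$ on $m$ examples, and its empirical correlation $\hat c$ on $m$ others. Output $\beta\hat h$, where $\beta=1-\tau/\hat c$ if $\hat c>\tau$ and $\beta=0$ otherwise.

We have $\beta\in[0,1]$ and $\beta\hat c=(\hat c-\tau)_+$. Hence
$$\big|\beta\langle\hat h\rangle-(\gamma-\tau)_+\big|\le2\big|\hat c-\langle\hat h\rangle\big|+\gamma-\langle\hat h\rangle .$$
By (1) and $\mathbb E|\hat c-\langle\hat h\rangle|\le m^{-1/2}$, the advantage of this predictor is
$$b(s)=\big(\gamma-\Lambda\sqrt{d/s}\big)_++r(s),\qquad |r(s)|\le C_1\sqrt{d/s},$$
where $C_1=2(C_0+2)$ does not depend on $\Lambda$.

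**Step 2: Smoothing the sample size.** Let $Z$ have a fixed smooth density $p$ supported in $[1/2,1]$. Given $n\ge4$ examples, run Step 1 with $s=nZ$. Given fewer, output $0$. For $n\ge4$, the advantage is the value at $x=n$ of
$$a(x)=\int b(s)\,x^{-1}p(s/x)\,ds .$$
It is at least $\gamma-(\Lambda+C_1)\sqrt{2d/n}$, which proves the rate.

**Step 3: Concavity of the advantage.** Let $\gamma>0$ and $x\ge2\Lambda^2d/\gamma^2$. Then $\Lambda\sqrt{d/s}\le\gamma$ for all $s\ge x/2$, so
$$a(x)=\gamma-\Lambda\sqrt{d/x}\;\mathbb EZ^{-1/2}+\int r(s)\,x^{-1}p(s/x)\,ds .$$
The second derivative of $x^{-1}p(s/x)$ in $x$ is $O(x^{-3})$, and it vanishes unless $s\in[x/2,x]$. The last term therefore has second derivative at most $C_2\sqrt d\,x^{-5/2}$, with $C_2$ independent of $\Lambda$. The middle term has second derivative at most $-\frac34\Lambda\sqrt d\,x^{-5/2}$. Choosing $\Lambda=\max\{2,2C_2\}$ makes $a$ concave on this range. ∎

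### C.2 Proof of Theorem 5.2

Let $\hat f_n(S)$ be the Fourier coefficient of the learner's output, so that $a_{P_S}(n)=\gamma\,\mathbb E\hat f_n(S)$. Let $\mathbb E_0$ denote expectation when the labels are pure noise. The likelihood ratio of $P_S^n$ has second moment $(1+\gamma^2)^n$ under $\mathbb E_0$. By Cauchy–Schwarz,
$$|a_{P_S}(n)|\le\gamma\, e^{n\gamma^2/2}\big(\mathbb E_0\hat f_n(S)^2\big)^{1/2}.$$
Let $\bar a(n)$ be the average advantage over $S$. Jensen's inequality and Parseval's identity give $|\bar a(n)|\le\gamma e^{n\gamma^2/2}2^{-d/2}$.

Put $n_1=\lceil d/(8\gamma^2)\rceil$ and $B=\gamma e^{1-d/5}$. Since $\frac{\log2}2-\frac18>\frac15$, we have $|\bar a(n)|\le B$ for $n\le2n_1$. Beyond $2n_1$, the concave sequence $\bar a$ lies below the line through its values at $n_1$ and $2n_1$. Thus for all $n$,
$$\bar a(n)\le B\max\{1,2n/n_1\}.$$
The accuracy assumption implies $\bar a(n)\ge\gamma/2$, and $B<\gamma/2$ because $d\ge9$. Hence $n\ge n_1e^{d/5}/(4e)\ge e^{d/5}d/(90\gamma^2)$. ∎

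## Appendix D: Proofs of Propositions

### D.1 Proof of Proposition 3.3

For $\mathbf x=(x_0,\dots,x_d)$, let $\sigma(\mathbf x)\in\{\pm1\}^{d+1}$ be the lexicographically first pattern that $\mathcal H$ does not realize on $\mathbf x$. Such a pattern exists, also when points repeat. It is measurable because $\mathcal H$ is countable. Write $\sigma_T=\prod_{i\in T}\sigma_i$.

The probe chooses a nonempty set $T\subseteq\{0,\dots,d\}$ uniformly and puts $t=\min T$. It draws $d$ unlabeled points $(X_i)_{i\ne t}$ and returns
$$g_T(x)=\sigma_T(X_0,\dots,X_{t-1},x,X_{t+1},\dots,X_d).$$

Every $h\in\mathcal H$ disagrees with $\sigma(\mathbf x)$ in some coordinate, so $\prod_i\big(h(x_i)+\sigma_i(\mathbf x)\big)=0$. Expanding the product gives
$$\prod_{i=0}^dh(x_i)=-\sum_{T\ne\emptyset}\sigma_T(\mathbf x)\prod_{i\notin T}h(x_i).$$
Evaluate this identity at $d+1$ independent examples, multiply by $Y_0\cdots Y_d$, and take expectations. The left side becomes $\langle h\rangle^{d+1}$.

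In the term for $T$, condition on every example except example $t$. Since $t\in T$, the factor $h(X_t)$ is absent. The conditional expectation is therefore $\pm\langle g_T\rangle$. It follows that
$$|\langle h\rangle|^{d+1}\le\sum_{T\ne\emptyset}\mathbb E|\langle g_T\rangle|\le2^{d+1}\sqrt{Q(P)},$$
where the last step is Cauchy–Schwarz. Taking the supremum over $h$ finishes the proof. ∎

### D.2 Proof of Proposition 3.4

Take $\delta_j=2^{-j-1}$, the predictors $F_j$, their sample sizes $m_j$ and their advantages $b_j$ from Lemma E.1. For $j\ge1$, set
$$M_j=3m_j+\frac{64(k+1)}{\delta_j},\qquad\theta_j=\frac{\delta_j}{M_j},\qquad\Delta_j=b_j-b_{j-1}\in[0,1].$$
The learner uses $M_j$ and $\theta_j$, which do not depend on $P$. Note that $\sum_{i>j}\delta_i=\delta_j$.

**Step 1: Defining the learner.** For $n\le k$, output $0$. For $n\ge k+1$, let $J$ be the number of indices $j\ge1$ with $M_j<n$, and put
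$$t_j=\theta_j(n-M_j)_+,\qquad D=\sum_{j>J}\theta_j(M_j-n)\in[0,\delta_J].$$
Then $t_1\ge t_2\ge\cdots$ and $t_{J+1}=0$. If $J=0$, compute $F_0$ from the first $k+1$ examples.

If $J\ge1$, form three disjoint blocks of size $r=\lfloor n/3\rfloor$. We have $r\ge n/4$ and $r\ge m_J$. Compute $F_0,\dots,F_J$ from the first block; they may share examples. For $j\le J$,
$$\lceil t_j\rceil\le\theta_jn+1\le2n/M_j.\tag{8}$$
In particular $\ell=\lceil t_1\rceil\le n/(128(k+1))$, so $k\ell\le r$ and $4\ell\le r$. Build $\ell$ independent probes from the second block. Apply Lemma E.2 to these probes and the third block, and let $u_j=U_{t_j}$.

In both cases, output
$$f=(1-2D)F_0+\sum_{j=1}^J(1-u_j)(F_j-F_{j-1}).$$

**Step 2: The output is a predictor.** With $u_0=0$ and $u_{J+1}=1$, we can rewrite
$$f=\sum_{j=0}^J(u_{j+1}-u_j)F_j-2DF_0 .$$
For $1\le j\le J$, Lemma E.2 and (8) give
$$0\le u_j\le e^{16/M_j}u_{j+1}\le(1+\delta_j/2)\,u_{j+1}.$$

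Let $S_j=\sum_{i=0}^j(1-\delta_i)|u_{i+1}-u_i|$. We claim that $S_j\le(1-\delta_j)u_{j+1}$. This is an equality for $j=0$. For the induction step, recall that $\delta_{j-1}=2\delta_j$. If $u_j\le u_{j+1}$, then
$$S_j\le(1-2\delta_j)u_j+(1-\delta_j)(u_{j+1}-u_j)\le(1-\delta_j)u_{j+1}.$$
If $u_j>u_{j+1}$, then
$$S_j\le\big[(1-2\delta_j)(1+\delta_j/2)+\delta_j/2\big]u_{j+1}\le(1-\delta_j)u_{j+1}.$$
Since $|F_j|\le1-\delta_j$, and in particular $|F_0|\le1/2$, we conclude that $|f|\le S_J+D\le1$ on every sample.

**Step 3: The shape of the curve.** Let $G$ be the piecewise linear interpolation of $i\mapsto1-(1-Q)^i$ on the nonnegative integers. It is concave and nondecreasing, with $G(0)=0$ and initial slope $Q$. By Lemma E.2, $\mathbb E[1-u_j]=G(t_j)$. The $u_j$ are independent of the $F_i$, and $b_0=Q/2$. Hence $a_P(n)=\Phi(n)$ for $n\ge k+1$, where
$$\Phi(x)=\frac Q2+\sum_{j\ge1}\phi_j(x),\qquad\phi_j(x)=\begin{cases}Q\,\theta_j(x-M_j),&0\le x\le M_j,\\[2pt] \Delta_j\,G\big(\theta_j(x-M_j)\big),&x\ge M_j.\end{cases}$$
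The series converges because $|\phi_j(x)|\le\delta_j$ when $x\le M_j$.

At $M_j$, the slope of $\phi_j$ changes from $Q\theta_j$ to $\Delta_jQ\theta_j\in[0,Q\theta_j]$. So every $\phi_j$ is concave and nondecreasing, and the same holds for $\Phi$. Also $\Phi(0)=Q/2-Q\sum_{j\ge1}\delta_j=0$, so $\Phi\ge0$.

The sequence $a_P$ is zero up to $k$ and equals $\Phi$ afterwards. It is therefore nonnegative and nondecreasing. Its increment at $k$ is $\Phi(k+1)\ge\Phi(k+1)-\Phi(k)$, so it is concave on $n\ge k$. Thus the learner has onset $k$.

**Step 4: The accuracy.** If $\gamma(P)\le2\varepsilon$, then $a_P\ge0$ already gives $\mathcal E_P(n)\le\varepsilon$. Otherwise $Q\ge q(2\varepsilon)$. Choose $j\ge1$ with $\varepsilon/18<\delta_j\le\varepsilon/9$, and suppose that
$$n\ge\frac{2M_j\log(e/\varepsilon)}{\delta_j\,q(2\varepsilon)}.\tag{9}$$
Then $n\ge2M_j$ and $t_j\ge\theta_jn/2$. Hence $1-G(t_j)\le e^{1-Qt_j}\le\varepsilon$.

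We have $\phi_i(n)\ge\Delta_iG(t_j)$ for $i\le j$, and $\phi_i(n)\ge-\delta_i$ for $i>j$. Therefore
$$a_P(n)\ge b_j-\varepsilon-\delta_j\ge\gamma(P)-9\delta_j-\varepsilon\ge\gamma(P)-2\varepsilon .$$
Finally, $M_j\le C(k+d+j)/\delta_j^2$, so the sample size in the proposition implies (9). ∎

### D.3 Proof of Proposition 3.5

The probe picks $i\in\{k,k+1\}$ uniformly and runs the learner on $i$ unlabeled points with uniformly random labels. If $f$ is the output, it returns $g=\operatorname{sign}(f-V)$, with $V$ uniform on $[-1,1]$. Each labeling is chosen with probability at least $2^{-k-1}$, and $\mathbb E_V\langle g\rangle=\langle f\rangle$. Hence
$$\sqrt{Q(P)}\ge\mathbb E|\langle g\rangle|\ge2^{-k-2}\max\{|a_P(k)|,|a_P(k+1)|\}.$$

Given $\gamma>0$, choose $n\ge k+1$ with $\sup_P\mathcal E_P(n)\le\gamma/4$. If $\gamma(P)\ge\gamma$, then $a_P(n)\ge\gamma/2$. By (2), the maximum above is at least $\gamma/(4n)$. So $q(\gamma)>0$.

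This proves $p\le\kappa(\mathcal H)+1$, and Proposition 3.4 gives $\kappa(\mathcal H)\le p$. ∎

### D.4 Proof of Proposition 4.2

For a strictly separable sample in $\mathbb R^d$ containing both labels, let $\mathrm{svm}$ return the maximum-margin affine halfspace. On a sample with only one label, let it return that constant, and on any other sample the constant $1$.

Every finite sample labeled by $h\in\mathcal H_d$ is strictly separable. When both labels occur, the optimality conditions express the normal vector, extended by a zero, as a nonnegative combination of the vectors $y_i(x_i,1)\in\mathbb R^{d+1}$ of the support points. By Carathéodory's theorem, $d+1$ of these suffice. So among any $m\ge d+1$ examples labeled by $h$, some $d+1$ yield a classifier that is correct on all $m$.

The probe applies $\mathrm{svm}$ to $d+1$ unlabeled points with uniformly random labels. Suppose $\gamma(P)\ge\gamma$, and take $h$ with $\langle h\rangle\ge\gamma/2$. Let $Z$ be the probability mass on which $h$ disagrees with the output of $\mathrm{svm}$ on $d+1$ random points labeled by $h$. A union bound over subsets gives
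$$1\le m^{d+1}\,\mathbb E(1-Z)^{m-d-1}\le m^{d+1}\Big(\Pr(Z\le\gamma/8)+e^{-\gamma(m-d-1)/8}\Big).$$
For $m=\lceil C_d\gamma^{-1}\log(e/\gamma)\rceil$, this implies $\Pr(Z\le\gamma/8)\ge m^{-d-1}/2$.

The probe's labels agree with $h$ with probability $2^{-d-1}$, independently of the points. When they do and $Z\le\gamma/8$, we have $\langle g\rangle\ge\gamma/4$. Thus
$$q(\gamma)\ge c_d\,\gamma^{d+3}/\log^{d+1}(e/\gamma).$$
By Proposition 3.4, $C_d\,\varepsilon^{-(d+7)}$ examples suffice for excess error $\varepsilon$. ∎

## Appendix E: Supporting Lemmas

Both lemmas concern a probe of size $k$ with signal $Q=Q(P)$.

### E.1 A Monotone Sequence of Predictors

**Lemma E.1.** *Let $\mathcal H$ have VC dimension $d\ge1$, and let $\delta_j=2^{-j-1}$. There are predictors $F_j$, $j\ge0$, with $|F_j|\le1-\delta_j$, where $F_j$ is computed from $m_j$ examples. The $m_j$ are increasing, with $m_0=k+1$ and $m_j\le k+C(d+j)/\delta_j^2$. For every $P$, the advantages $b_j=\mathbb E\langle F_j\rangle$ satisfy*
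$$Q/2=b_0\le b_1\le b_2\le\cdots,\qquad b_j\ge\gamma(P)-8\delta_j\quad(j\ge1).$$

*Proof.* For odd $N$, let $\mu_N(c)=c\,\mathbb E\operatorname{sign}(\xi_1+\dots+\xi_N)$, where the $\xi_i$ are independent signs with mean $c$. This function is even, nonnegative and nondecreasing in $|c|$, and $\mu_1(c)=c^2$. It is nondecreasing in odd $N$, because
$$\mu_{2i+3}(c)-\mu_{2i+1}(c)=2c^2\binom{2i+1}{i}\Big(\frac{1-c^2}4\Big)^{i+1}.$$
Hoeffding's inequality gives $\mu_N(c)\ge|c|(1-2e^{-Nc^2/2})\ge|c|-2/\sqrt N$.

Let $N_0=1$. For $j\ge1$, choose increasing odd integers $N_j\le C(d+j)/\delta_j^2$ such that $C_0\sqrt{d/N_j}$, $2/\sqrt{N_j}$ and $4e^{-N_j\delta_j^2/2}$ are all at most $\delta_j$.

Let $g_0$ be the probe. At stage $j\ge1$, compute an empirical risk minimizer $h_j$ on $N_j$ fresh examples. Estimate $\langle h_j\rangle$ and $\langle g_{j-1}\rangle$ on $N_j$ more. Set $g_j=h_j$ if the first estimate exceeds the second in absolute value by more than $2\delta_j$, and set $g_j=g_{j-1}$ otherwise. For $j\ge0$, use $N_j$ further examples to form
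$$F_j=(1-\delta_j)\operatorname{sign}\Big(\sum_{i=1}^{N_j}Y_ig_j(X_i)\Big)\,g_j .$$
The sample sizes are as claimed, and $b_j=(1-\delta_j)\,\mathbb E\mu_{N_j}(\langle g_j\rangle)$. In particular $b_0=Q/2$.

Given $g_{j-1}$ and $h_j$, both estimates are within $\delta_j$ of their means with probability at least $1-\delta_j$. On this event,
$$|\langle g_j\rangle|\ge|\langle g_{j-1}\rangle|\qquad\text{and}\qquad|\langle g_j\rangle|\ge|\langle h_j\rangle|-4\delta_j .$$
The first inequality and the properties of $\mu_N$ give
$$b_j\ge(1-\delta_j)^2\,\mathbb E\mu_{N_{j-1}}(\langle g_{j-1}\rangle)\ge b_{j-1},$$
since $(1-\delta_j)^2\ge1-\delta_{j-1}$. The second inequality and (1) give
$$b_j\ge\mathbb E|\langle g_j\rangle|-2\delta_j\ge\mathbb E|\langle h_j\rangle|-7\delta_j\ge\gamma(P)-8\delta_j.\qquad∎$$

### E.2 An Unbiased Estimator of Geometric Decay

**Lemma E.2.** *Take $\ell\ge1$ independent copies $g^1,\dots,g^\ell$ of the probe and $r\ge4\ell$ further examples. From these one can compute statistics $U_t$, $t\in[0,\ell]$, that are linear in $t$ between consecutive integers. They satisfy $U_0=1$ and $\mathbb EU_i=(1-Q)^i$ at integers $i$, and on every sample*
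$$0\le U_t\le e^{2\lceil t\rceil/r}\,U_s\qquad\text{for }0\le s\le t\le\ell .$$

*Proof.* Write $v^i_a=Y_a\,g^i(X_a)\in\{\pm1\}$. Let $\pi$ be a uniform permutation of $\{1,\dots,r\}$, and define
$$U_i=\mathbb E_\pi\prod_{l=1}^i\Big(1-v^l_{\pi(2l-1)}v^l_{\pi(2l)}\Big).$$
All factors are nonnegative. For fixed $\pi$ they are independent, each with mean $1-Q$. So $\mathbb EU_i=(1-Q)^i$.

Now fix the data and $\pi(1),\dots,\pi(2i)$, where $i<\ell$. Let $A$ be the set of the $N=r-2i$ unused indices. The conditional mean of the next factor is
$$1-\frac{\big(\sum_{a\in A}v^{i+1}_a\big)^2-N}{N(N-1)}\le1+\frac1{N-1}\le1+\frac2r .$$
Hence $0\le U_{i+1}\le(1+2/r)U_i$.

Interpolate linearly, and consider $i\le s\le t\le i+1$. If $U_{i+1}\le U_i$, then $U_t\le U_s$. Otherwise $U_t\le U_{i+1}\le(1+2/r)U_i\le(1+2/r)U_s$. A general interval $[s,t]$ splits into at most $\lceil t\rceil$ such pieces, which proves the bound. ∎
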